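# How Many Domains Must a Contract Name? Procurement from a Creator Union with Transferable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that uses generative AI (GenAI) can meet demand in one content domain with data bought in another. Ai, Simchi-Levi and Xu (2026) model this market and solve five of their six mechanism design problems. The remaining one is to minimize the payment to a *creator union*, a single seller with $K$ private costs. We ask how many domains the tariff of a nearly optimal union contract has to mention.

Suppose that the costs are independent with nondegenerate uncertainty, that production costs have exponents at least $\rho>1$, and that the normalized costs have a bounded negative moment of some order above $1/(\rho-1)$. We prove that a tariff on a bounded number of domains, together with one fallback basket, is within a factor $1+\epsilon$ of optimal. The bound depends neither on $K$ nor on the transfer technology. The order $1/(\rho-1)$ cannot be lowered. For uniform costs this gives a threshold at quadratic production costs: boundedly many domains suffice when $\rho>2$, while $\Omega(K)$ can be necessary when $1<\rho<2$.

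Under the same assumptions, we find the optimal payment asymptotically in closed form when no domain has a large share of spending. The formula shows that a union can nearly halve the platform's bill, even when creators are substitutes.

## 1 Introduction

GenAI ties content domains together. Data from one domain trains models that produce content in others, so a platform can meet its demand with many different baskets of human work. Ai, Simchi-Levi and Xu (2026) study procurement in this setting and label their mechanisms $\mathcal M_1,\dots,\mathcal M_6$. Two of these have very short descriptions. The welfare-optimal union contract $\mathcal M_4$ amounts to a flat fee for meeting demand, and the broker contract $\mathcal M_5$ buys one fixed basket. For the revenue-optimal union contract $\mathcal M_3$ they give only bounds. In principle its price depends on all $K$ delivered quantities, which leads us to ask:

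<p align="center"><i>How many domains does the price really have to depend on?</i></p>

It is not enough to price the largest domains and leave the others free. Once the platform prices a domain, transferability lets the union move production to an unpriced one and collect an information rent there. Pricing that domain may expose a third. In Section 2.2 we show that increasing marginal costs end this process after a bounded number of steps.

The opposing force is a rare, very low cost draw. In a large market some domain is likely to have one, and the platform cannot know which. This raises a second question:

<p align="center"><i>How quickly must marginal costs rise for a short contract to work?</i></p>

Section 2.3 locates the threshold. Finally, a short contract makes it possible to evaluate $\mathcal M_3$ and to ask:

<p align="center"><i>What does a union cost the platform in a large market?</i></p>

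Section 3 gives a formula and compares it with the cost of separate creators and of a broker.

### 1.1 Our Contributions

**A bounded number of named domains.** Under Assumptions 2.1 and 2.2, a $(1+\epsilon)$-optimal contract offers one fallback basket and a tariff on at most $m$ domains, where $m$ is independent of $K$ and of the technology (Theorem 2.1). The benchmark is the best of all mechanisms. The cost distributions may have atoms and need not be log-concave. For fixed $\epsilon$, the contract can be found from $O(\log 2K)$ samples and convex programs (Proposition 2.1). Our bound on $m$ is a tower of exponentials, so the result is structural and does not give a practical algorithm.

**A sharp exponent.** Assumption 2.2 bounds a negative moment of order $r>1/(\rho-1)$. For every $0<r<1/(\rho-1)$, there are markets satisfying the other hypotheses in which a constant fraction of the domains must be named (Theorem 2.2). We do not settle the case of equality.

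**The cost of a union in diffuse markets.** Under the same assumptions, if every domain has a small share of spending, the optimal payment is close to the efficient production cost plus one explicit rent (Theorem 3.1). For costs uniform on $[0,b_k]$ and $\rho>2$, it is asymptotically halfway between the payments to separate creators and to a broker. For uniform costs on general intervals, a union can lower the payment by a factor approaching $2$, and never by more (Corollary 3.1).

### 1.2 Related Works

This paper draws on work about *simple menus* (Rogerson, 2003; Babaioff et al., 2017; Kothari et al., 2019; Lin et al., 2026), *pricing many products* (Armstrong, 1999; Bakos and Brynjolfsson, 1999), *junta theorems* (Friedgut, 1998; Austin, 2016) and *the organization of suppliers* (Baron and Besanko, 1992; Mookherjee and Tsumagari, 2004). The feature that separates our setting is a hard demand constraint that couples all $K$ goods in an arbitrary convex way. Appendix A gives a detailed comparison and credits the techniques we borrow.

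## 2 Content Procurement from a Creator Union

### 2.1 A Model of Contracts with Named Domains

We use the model of Ai et al. (2026). A basket $x\in\mathbb R_+^K$ *meets demand* if

$$x_k+\sum_{i=1}^K\mu_{ik}x_i^{\gamma_{ik}}\ge d_k\quad\text{for all }k\in[K],$$

where $\mu_{ik}\ge0$ and $\gamma_{ik}\in[0,1]$. Let $X$ be the set of such baskets. Our upper bounds use only that $X$ is nonempty, closed, convex and upward closed.

The union produces $x$ at cost $\sum_kc_kx_k^{\rho_k}$. Its private type $c$ has coordinates $c_k\in[a_k,b_k]$, and we exclude the value $c_k=0$. A mechanism is a measurable rule $(x(c),p(c))$ with $x(c)\in X$ that is incentive compatible (IC) and individually rational (IR) for every type. Put

$$C_3=\inf\mathbb E[p(c)],\qquad \Psi(v)=\min_{x\in X}\sum_kv_kx_k^{\rho_k}.$$

Thus $C_3=-Rev_3$ in Problem (3) of Ai et al. The broker contract $\mathcal M_5$ costs $C_5=\Psi(b)$. It can also be offered to the union, so $C_3\le C_5$. We assume $\Psi(b)>0$.

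**Definition 2.1 (Named domains).** A *contract naming* $S\subseteq[K]$ lets the union choose between two kinds of delivery.

- It may deliver any $x\in X$ and receive $P(x_S)$, where $P:\mathbb R_+^S\to\mathbb R\cup\{-\infty\}$ is the *tariff*. The value $-\infty$ means that the delivery is refused.
- It may deliver one fixed *fallback basket* $x^0\in X$ and receive its worst-case cost $\sum_kb_k(x^0_k)^{\rho_k}$.

We consider contracts in which every type has a best choice, with ties broken toward the lower payment. Such a contract is IC, and the fallback makes it IR.

**Assumption 2.1 (Independent, uncertain costs).** The $c_k$ are independent, and for some $\sigma>0$ we have $\mathbb E c_k\le(1-\sigma)b_k$ for all $k$.

**Assumption 2.2 (Curvature and cheap draws).** There are $\rho>1$, $r>1/(\rho-1)$ and $M$ such that $\rho_k\ge\rho$ and $\mathbb E[(b_k/c_k)^r]\le M$ for all $k$.

If the ratios $b_k/a_k$ are bounded, Assumption 2.2 holds for every $\rho>1$ and arbitrary distributions. If $\rho>2$, it holds for all uniform distributions, with any $r\in(1/(\rho-1),1)$ and $M=1/(1-r)$. Constants in $O(\cdot)$ may depend on $\rho,r,M,\sigma$ and on nothing else.

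### 2.2 The Nearly Optimal Mechanism $\mathcal M_7$

We first change units. Scale money so that $\Psi(b)=1$, put $y_k=b_kx_k^{\rho_k}$, and replace $c_k$ by $c_k/b_k\in(0,1]$. The union's cost becomes $c\cdot y$, and $X$ becomes a set $Y$.

The mechanism names two disjoint sets of domains. On $J$ the union selects a *quota* $q\in\mathbb R_+^J$. On $H$ it must keep production below a small level $\theta$. The ways to complete the quota form the set

$$Z(q,H)=\{v\in\mathbb R_+^{[K]\setminus J}:(q,v)\in Y,\ \|v_H\|_1\le\theta\}.$$

Appendix B.1 specifies a finite grid of quotas $Q_J$, a bound $A$ and a threshold $\lambda$, all determined by $|J|$ and $\theta$. A quota is *live* if $Z(q,H)$ contains a point of $\ell_1$-norm at most $A$.

Each live $q\in Q_J$ gives two *completion problems*. Both minimize $\hat c\cdot v$ over $Z(q,H)$, one with the random costs $\hat c=c_{-J}$ and one with the average margins $\hat c=\mathbf 1-\mathbb Ec_{-J}$. The *weight* of domain $k$ in such a problem is $\mathbb E[\hat c_kv_k]$, where $v$ is the minimizer.

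> **Algorithm 1.** Mechanism $\mathcal M_7$.
>
> **Input:** Accuracy $\theta$. Set $J=\emptyset$ and repeat the following round $\lceil\theta^{-3}\rceil$ times.
>
> 1. Set $H=\emptyset$. While some $k\notin J\cup H$ has weight above $\lambda$ in some completion problem, add $k$ to $H$.
> 2. Record every contract of the following form.
>    - The fallback is $f=(q^0,w)$, where $q^0\in Q_J$ is live, $w$ solves its average-margin problem, and $B=\|f\|_1\le2/\sigma$.
>    - Some live quotas $q\in Q_J$ are offered, each with a base price $P_0(q)\in\theta\mathbb Z\cap[0,B]$.
>    - For each offered $q$, a delivery with $y_J=q$ and $\|y_H\|_1\le\theta$ is paid $P_0(q)+\sqrt\theta\,(B-P_0(q))$.
> 3. Replace $J$ by $J\cup H$.
>
> **Output:** The recorded contract with the lowest expected payment.

**Theorem 2.1.** *Let $\epsilon\in(0,1)$. There is $m=m(\epsilon,\rho,r,M,\sigma)$ with the following property. In every market satisfying Assumptions 2.1 and 2.2, $\mathcal M_7$ with a suitable $\theta=\Theta(\epsilon^2)$ names at most $m$ domains, offers at most $m$ quotas, and has expected payment at most $(1+\epsilon)C_3$. One can take $m$ to be a tower of exponentials of height $O(\epsilon^{-6})$.*

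The proof has three parts. First, strict convexity bounds the length of the loop in Step 1: if the union had many equally good heavy domains to turn to, it would already be spreading production across them. Second, once no heavy domain remains, the cost of completing each quota is almost deterministic, so the platform can reimburse it without learning the other costs. Third, any competing mechanism spends very little on one of the disjoint sets $H$. We remove its dependence on the costs in that set and convert it into a recorded contract.

**Proposition 2.1.** *Under the same assumptions, suppose that we know the means $\mathbb Ec_k$, can sample $c$, and have an exact oracle for minimizing positive linear functions over the convex sets $Z(q,H)$. Then a contract as in Theorem 2.1 can be found with probability $0.99$ using $\Phi\log(2K)$ samples and oracle calls and $\Phi K\log(2K)$ arithmetic operations, where $\Phi=\Phi(\epsilon,\rho,r,M,\sigma)$.*

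### 2.3 The Threshold for Short Contracts

**Theorem 2.2.** *Fix $\rho>1$ and $0<\alpha<1/(\rho-1)$. There are $\epsilon_0,\sigma>0$ and markets with arbitrarily large $K$ such that:*

1. *Assumption 2.1 holds, every $\rho_k$ equals $\rho$, and every $c_k$ has density proportional to $t^{\alpha-1}$ on $[a_k,b_k]$;*
2. *every contract naming at most $\epsilon_0K$ domains has expected payment at least $(1+\epsilon_0)C_3$.*

These distributions satisfy $\mathbb E[(b_k/c_k)^r]\le\alpha/(\alpha-r)$ for all $0<r<\alpha$. Hence Theorem 2.1 fails for every order $r<1/(\rho-1)$.

When $1<\rho<2$ we may take $\alpha=1$. The costs are then uniform and satisfy all the distributional assumptions of Ai et al. So for uniform costs, the worst-case number of named domains is linear in $K$ when $1<\rho<2$ and bounded when $\rho>2$.

In the construction, one large group of domains has a predictable total cost. A second group has a total cost governed by its few cheapest draws. The platform wants to price the two groups differently, and a small set of named domains cannot reveal which group the union used.

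## 3 Content Procurement in Diffuse Markets

### 3.1 The Two-Option Mechanism $\mathcal M_8$

We return to the original units and write $x^*(v)$ for the minimizer defining $\Psi(v)$. A market is *$\lambda$-diffuse* if, for every $k$,

$$\mathbb E[c_kx_k^*(c)^{\rho_k}]\le\lambda\Psi(b)\quad\text{and}\quad(b_k-\mathbb Ec_k)\,x^*_k(b-\mathbb Ec)^{\rho_k}\le\lambda\Psi(b).$$

For example, if all $\rho_k>1$ and the domains fall into interchangeable classes of size at least $n$, the market is $1/n$-diffuse. Define

$$\underline C=\mathbb E\Psi(c)+\Psi(b-\mathbb Ec).$$

Mechanism $\mathcal M_8$ names no domain. It offers the fallback basket $x^*(b-\mathbb Ec)$ and a flat fee of $\underline C+9\theta\Psi(b)$ for meeting demand.

**Theorem 3.1.** *Every market satisfies $C_3\ge\underline C$. Under Assumptions 2.1 and 2.2, for every $\epsilon>0$ there are $\lambda,\theta>0$, depending only on $\epsilon,\rho,r,M,\sigma$, such that in every $\lambda$-diffuse market:*

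1. *$\mathcal M_8$ has expected payment at most $(1+\epsilon)\underline C$;*
2. *every mechanism with expected payment at most $(1+\epsilon)C_3$ has expected production cost within $2\epsilon C_3$ of the first best $\mathbb E\Psi(c)$.*

The fallback is rarely delivered, but every type can threaten to take it. The platform therefore chooses the basket with the smallest *average margin*, and that margin $\Psi(b-\mathbb Ec)$ is the rent that survives in a large market.

### 3.2 Comparison of Revenue for Mechanisms $\mathcal M_1$, $\mathcal M_3$ and $\mathcal M_5$

Under their distributional assumptions, Ai et al. (Theorem 2.1 and its proof) show that the optimal payment to separate creators is $C_1=\mathbb E\Psi(vc(c))$, where $vc_k=c_k+F_k(c_k)/f_k(c_k)$.

**Corollary 3.1.** *Let the costs be independent and uniform.*

1. *If all $a_k=0$, then $C_3\ge(C_1+C_5)/2$. If also $\rho_k\ge\rho$ for a fixed $\rho>2$, the ratio of the two sides tends to $1$ uniformly over $\lambda$-diffuse markets as $\lambda\to0$.*
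2. *For arbitrary intervals, $C_3\ge C_1/2$. The constant $1/2$ is best possible, even when all $\rho_k=3$ and the demand constraint is $\sum_kx_k\ge1$.*

Ai et al. (Theorem 2.4) rank separate creators as cheaper than a union among *valid* mechanisms. These are mechanisms in which each domain's output falls with its own cost and rises with the others' costs. In the markets that make part 2 tight, $\mathcal M_1$ is valid. The ranking therefore depends on imposing validity on the union's contract as well. Part 1 shows that this restriction is unnecessary for costs uniform on $[0,b_k]$.

## 4 Conclusion and Discussion

When marginal costs rise quickly enough relative to the chance of a very cheap draw, a platform facing a union with independent, uncertain costs needs to price only boundedly many domains. Below the threshold it may need a constant fraction of them.

Several questions remain. What happens at the critical exponent, in particular for uniform costs with $\rho=2$? Can the tower in Theorem 2.1 be replaced by a single exponential? Below the threshold, is it enough to price boundedly many *aggregates* of domains?

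## Appendix A. Omitted Details in Section 1

### A.1 Related Works

**Simple menus.** Rogerson (2003) studies two-option procurement contracts with a one-dimensional type. For selling $n$ independent items, Babaioff et al. (2017) bound the menu size needed for nearly optimal revenue, and Kothari et al. (2019) give a quasi-polynomial scheme for a unit-demand buyer. The strongest result we know is that of Lin et al. (2026). For an additive buyer they obtain $n+C_\epsilon$ options and an efficient approximation scheme, also with a tower-type constant.

Those schemes group or symmetrize items, which a general demand set $X$ does not allow. For more general valuations or constraints, the guarantees we know are constant factors (Rubinstein and Weinberg, 2015) or take time polynomial in the number of types (Cai et al., 2012). We also measure simplicity differently, by the number of quantities that the price depends on.

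**Pricing many products.** The idea that a fixed fee works well when many independent values average out is due to Armstrong (1999) and Bakos and Brynjolfsson (1999). Saig et al. (2026) prove a related limit under moral hazard. Theorem 3.1 uses this idea, and the obligation to buy from every type adds the term $\Psi(b-\mathbb Ec)$. Theorem 2.1 does not assume that total cost concentrates.

**Junta theorems.** Friedgut (1998), Feldman and Vondrák (2016) and Austin (2016) approximate functions of bounded total influence by functions of few coordinates. Our use of noise and hypercontractivity follows Friedgut and Austin. These theorems restrict the coordinate distributions, for example to bounded bias or connected support. Moreover, approximating the union's rent function does not by itself produce a feasible contract.

Our iteration is an increment argument in the style of Szemerédi's regularity lemma. The final price adjustment is the standard device attributed to Nisan; see Chawla et al. (2007) and Madarász and Prat (2017).

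**The organization of suppliers.** Baron and Besanko (1992), Mookherjee and Tsumagari (2004) and Severinov (2008) compare two separate suppliers with a consolidated one, and find that either arrangement can be cheaper. Corollary 3.1 gives sharp constants for many suppliers with uniform costs.

## Appendix B. Omitted Details in Section 2

### B.1 Notation and Tools

Except in B.3, we use the units of Section 2.2. Put $s=1/(\rho-1)$. Since $c_k\le1$ and $r>s$, we have $1\le\mathbb Ec_k^{-s}\le M$.

For a nonnegative random vector $v$, define its conditional *$\rho$-mean* coordinatewise by $\langle v\mid\mathcal F\rangle=(\mathbb E[v^{1/\rho}\mid\mathcal F])^\rho$. The inequalities of Jensen and Hölder give

$$\langle v_k\mid\mathcal F\rangle\le\mathbb E[v_k\mid\mathcal F],\qquad \langle v_k\mid\mathcal F\rangle\le\mathbb E[c_kv_k\mid\mathcal F]\;\mathbb E[c_k^{-s}\mid\mathcal F]^{\rho-1}.\tag{1}$$

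In the coordinates $\xi=y^{1/\rho}$, each $x_k$ is a concave function of $\xi_k$, because $\rho\le\rho_k$. So $Y$ and $Z(q,H)$ are closed and convex in these coordinates. It follows that **both sets are preserved by $\rho$-means**, and that completion problems have unique minimizers. The set $Y$ is also convex in the usual sense, by the first inequality in (1) and upward closure.

For a mechanism $(y,p)$, write $u(c)=p(c)-c\cdot y(c)$ and $y^0=y(\mathbf 1)$. Every type can imitate type $\mathbf 1$, whose IR constraint gives $p(\mathbf 1)\ge\|y^0\|_1$. Therefore

$$u(c)\ge(\mathbf 1-c)\cdot y^0,\qquad \mathbb Ep\ge\mathbb E[c\cdot y]+(\mathbf 1-\mathbb Ec)\cdot y^0.\tag{2}$$

Every point of $Y$ has $\ell_1$-norm at least $1$, so $\sigma\le C_3\le1$.

We use two published inequalities.

- **Convex concentration** (Talagrand, 1995; Ledoux, 2001, Chapter 4). If $g$ is a convex or concave function of independent $[0,1]$-valued variables and is $\eta$-Lipschitz in the Euclidean norm, then $\Pr(|g-\operatorname{med}g|\ge t)\le4e^{-t^2/(4\eta^2)}$.
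- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). On a product of uniform $n$-point spaces, let $T_a$ be the noise operator that keeps each coordinate with probability $a$ and otherwise resamples it. If $\ell>2$ and $0\le a\le(\ell-1)^{-1/2}n^{-(1/2-1/\ell)}$, then $\|T_a\phi\|_2\le\|\phi\|_{\ell/(\ell-1)}$.

**Parameters of Algorithm 1.** Let $\theta\le\min\{1/2,\sigma\}$. Given $J$, put

$$j=\max\{1,|J|\},\qquad\tau=\Big(\frac{\theta^2}{jM}\Big)^{1/r},\qquad Q_J=\Big(\tfrac\theta j\mathbb Z\cap\big[0,\tfrac2{\tau\theta^2}\big]\Big)^J,$$

$$N=|Q_J|,\qquad A=M^{\rho-1}(N/\theta^2)^\rho.$$

Let $\lambda$ be the smaller of $\theta^3$ and the number $\lambda_0(A,\theta,\theta^2/N)$ in Lemma B.1 below. For a live quota $q$, write

$$R_q(c)=\min_{v\in Z(q,H)}c_{-J}\cdot v,\qquad G(q)=\mathbb ER_q(c).$$

Since $Y$ is convex and upward closed, so is the set of live quotas in $\mathbb R_+^J$. On that set, $G$ is convex and nonincreasing.

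### B.2 Omitted Proof in Section 2.2

#### B.2.1 Small weights make the completion cost predictable

**Lemma B.1.** *For $A\ge1$ and $\theta,\zeta\in(0,1/2]$, there is $\lambda_0(A,\theta,\zeta)\ge\exp(-(A/(\theta\zeta))^{O(1)})$ with the following property. Suppose that $Z(q,H)$ contains a point of $\ell_1$-norm at most $A$, and that the minimizer $v(c)$ defining $R_q$ has $\mathbb E[c_kv_k]\le\lambda_0$ for all $k\notin J\cup H$. Then*

$$\Pr\big(|R_q-G(q)|>7\theta\big)\le\zeta.$$

*Proof.* All vectors in this proof are indexed by $[K]\setminus J$. Put $m_k=\mathbb E[c_kv_k]$, so that $\sum_km_k=G(q)\le A$. Let $\delta\in(0,1)$ be chosen later. We smooth $v$ at little cost so that its coordinates are rarely much larger than their weights.

*Step 1: a coarse signal.* Write $c_k=F_k^{-1}(U_k)$ with independent uniform $U_k$, and cut $(0,1]$ into $n$ equal bins. For domain $k$, call bin $i$ *bad* if $i=1$ or if $F_k^{-1}(i/n)>e^\delta F_k^{-1}((i-1)/n)$.

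Markov's inequality gives $F_k^{-1}(1/n)\ge(nM)^{-1/r}$. So the bad bins have total probability at most

$$\beta=\frac1n\Big(1+\frac{\ln(nM)}{r\delta}\Big).$$

Choose $n=(2/\delta)^{O(1)}$ so that $\beta^{1-s/r}\le\delta^{1+s}$. Hölder's inequality then gives $\mathbb E[c_k^{-s};\text{bad bin}]\le M\delta^{1+s}$.

Let $W'$ be the vector of bin indices with each entry independently replaced by $*$ with probability $\delta$. Obtain $W$ from $W'$ by also replacing every bad index by $*$. Define $\tilde v=\langle v\mid W\rangle$, which lies in $Z(q,H)$.

*Step 2: smoothing costs little.* On a bin that is not bad, $c_k$ varies by a factor of at most $e^\delta$. By (1),

$$\mathbb E[c_k\tilde v_k;W_k\ne *]\le e^\delta m_k.$$

Let $e_k=\Pr(W_k=*\mid U_k)$, which is $1$ on bad bins and $\delta$ elsewhere. By independence and Hölder's inequality,

$$\begin{aligned}\mathbb E[\tilde v_k;W_k=*\mid W_{-k}]&=(\mathbb Ee_k)^{1-\rho}\,\mathbb E[v_k^{1/\rho}e_k\mid W_{-k}]^\rho\\&\le\mathbb E[c_kv_k\mid W_{-k}]\left(\frac{\mathbb E[e_k^{1+s}c_k^{-s}]}{\mathbb Ee_k}\right)^{\rho-1}.\end{aligned}$$

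The numerator is at most $2M\delta^{1+s}$ and the denominator is at least $\delta$. So the last factor is at most $(2M)^{\rho-1}\delta$, and $\mathbb E[c_k\tilde v_k]\le(1+O(\delta))m_k$. Summing over $k$,

$$c\cdot\tilde v\ge R_q,\qquad\mathbb E[c\cdot\tilde v-R_q]=O(\delta A).\tag{3}$$

*Step 3: smoothing removes spikes.* For a function $\phi$ of the bin indices, let $\mathcal E\phi=\mathbb E[\phi\mid W']$. Then $\mathcal E^*\mathcal E=T_{1-\delta}$, so $\|\mathcal E\phi\|_2=\|T_{\sqrt{1-\delta}}\phi\|_2$.

Take $\ell=2+\delta/(1+\ln n)$. Then $(\ell-1)^{-1}n^{-(1-2/\ell)}\ge e^{-\delta}\ge1-\delta$, so $\mathcal E$ is a contraction from $L^{\ell/(\ell-1)}$ to $L^2$. It is also a contraction on $L^1$ and on $L^\infty$. Riesz–Thorin interpolation gives

$$\|\mathcal E\phi\|_{\rho(1+\kappa)}\le\|\phi\|_\rho,\qquad\kappa=\Big(\frac12-\frac1\ell\Big)\min\{1,\rho-1\}.$$

Apply this to $\phi=\mathbb E[v_k^{1/\rho}\mid\text{bin indices}]$. By (1), $\|\phi\|_\rho^\rho\le Dm_k$, where $D=(nM)^{\rho-1}$. Since $W$ is a function of $W'$, Jensen's inequality yields $\mathbb E\tilde v_k^{1+\kappa}\le(Dm_k)^{1+\kappa}$. With $L=(D^{1+\kappa}/\delta)^{1/\kappa}$, it follows that

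$$\mathbb E[\tilde v_k;\tilde v_k>Lm_k]\le\delta m_k.\tag{4}$$

*Step 4: concentration.* Put $\eta=L\sqrt{\lambda_0A}$ and define

$$g(c)=\inf\{c\cdot z:\ \|z\|_2\le\eta,\ \text{and }0\le z\le z',\ \|z'-z\|_1\le2\theta\text{ for some }z'\in Z(q,H)\}.$$

By (3), (4) and Markov's inequality, with probability $1-O(\delta A/\theta)$ we have both

$$c\cdot\tilde v\le R_q+\theta\quad\text{and}\quad\sum_k\tilde v_k\mathbb 1\{\tilde v_k>Lm_k\}\le\theta.$$

On this event, take $z'=\tilde v$ and $z_k=\tilde v_k\mathbb 1\{k\notin H,\ \tilde v_k\le Lm_k\}$. Then $\|z'-z\|_1\le2\theta$ and $\|z\|_2^2\le L^2\sum_{k\notin H}m_k^2\le\eta^2$. Hence $g\le R_q+\theta$ there.

In particular, for small $\delta$ the infimum is over a nonempty set, so $g$ is concave and $\eta$-Lipschitz. Also $R_q\le g+2\theta$ everywhere. Convex concentration now gives $|R_q-\operatorname{med}g|\le3\theta$, except with probability

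$$O(\delta A/\theta)+4e^{-\theta^2/(4\eta^2)}.$$

Choose $\delta$, and then $\lambda_0$, to make this at most $\min\{\zeta,\theta/A\}$. Since $0\le R_q\le A$, outside the exceptional event we have $|R_q-G(q)|\le6\theta+\theta$. Finally, $1/\delta$, $n$, $\ln L$ and $1/\eta$ can all be taken polynomial in $A/(\theta\zeta)$, which gives the bound on $\lambda_0$. ∎

#### B.2.2 Heavy domains run out

**Lemma B.2.** *Fix $J$ and start with $H=\emptyset$. Repeatedly add to $H$ any $k\notin J\cup H$ that has weight above $\lambda/2$ in some current completion problem. Every such process has $O(NA^2/\lambda^2)$ steps.*

*Proof.* Since $\rho>1$, we can fix $\chi\in(0,1)$ with $((1+\chi^{1/\rho})/2)^\rho\le1/2-\chi$.

Consider the steps caused by one of the at most $2N$ pairs $(q,\hat c)$. At the $i$-th such step, let $H_i$ be the current set, $v^i$ the minimizer, $g_i=\mathbb E[\hat c\cdot v^i]$ its value, and $k_i$ the added domain. The feasible sets shrink and $q$ is live at these steps, so $0\le g_1\le g_2\le\dots\le A$.

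Let $i<i'$. Let $m$ and $m'$ be the weights of $k_{i'}$ under $v^i$ and $v^{i'}$, so that $m'>\lambda/2$. Suppose that $m\le\chi\lambda/2$.

The equally weighted $\rho$-mean of $v^i$ and $v^{i'}$ lies in $Z(q,H_i)$. In each domain its weight is at most the average of the two weights. In domain $k_{i'}$, Minkowski's inequality gives the stronger bound

$$\Big(\frac{m^{1/\rho}+m'^{1/\rho}}2\Big)^\rho\le\Big(\frac12-\chi\Big)m'.$$

Optimality of $v^i$ implies $g_i\le(g_i+g_{i'})/2-\chi m'$. Hence $g_{i'}>g_i+\chi\lambda$.

Put $n_0=\lceil2A/(\chi\lambda)\rceil$. Fewer than $n_0$ domains have weight above $\chi\lambda/2$ under $v^i$. So one of the distinct domains $k_{i+1},\dots,k_{i+n_0}$ satisfies our supposition, and $g_{i+n_0}>g_i+\chi\lambda$. Each pair $(q,\hat c)$ therefore causes at most $n_0^2$ steps. ∎

#### B.2.3 Converting a mechanism into a contract

**Lemma B.3.** *Suppose that every domain outside $J\cup H$ has weight at most $\lambda$ in all completion problems. Let $(y,p)$ be a mechanism with $V=\mathbb Ep\le1$ and*

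$$\sum_{k\in H}\big(\mathbb E[c_ky_k]+(1-\mathbb Ec_k)y^0_k\big)\le\theta^3.\tag{5}$$

*Then Step 2 of Algorithm 1 records a contract with expected payment at most $V+O(\sqrt\theta)$.*

*Proof.* Below, $\lceil\cdot\rceil$ rounds each coordinate up to a multiple of $\theta/j$.

*Step 1: average the incentives.* Define $\bar u(c_J)$ and $h(c_J)$ by integrating $u$ and $y_J$ over $c_{-J}$. Both are finite almost surely. By IC and independence, for almost every $c_J$ and every $t_J$ in the type space,

$$\bar u(t_J)\ge\bar u(c_J)+(c_J-t_J)\cdot h(c_J).$$

Put $\pi(q)=\inf_{t_J}[\bar u(t_J)+t_J\cdot q]\ge0$. Then

$$\begin{aligned}\pi(q)&\le\bar u(c_J)+c_J\cdot q&&\text{for all }q,\\ \pi(q)&\ge\bar u(c_J)+c_J\cdot h(c_J)&&\text{for }q\ge h(c_J).\end{aligned}\tag{6}$$

*Step 2: forget the costs in $H$.* Let $\tilde y=\langle y\mid c_{-H}\rangle\in Y$ and $\tilde q=\lceil\tilde y_J\rceil$. By (1) and (5),

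$$\mathbb E[\tilde y_J\mid c_J]\le h(c_J),\qquad\mathbb E\|\tilde y_H\|_1\le M^{\rho-1}\theta^3,$$

$$\mathbb E[c_{-J}\cdot\tilde y_{-J}]\le\mathbb E[c_{-J}\cdot y_{-J}]+M^{\rho-1}\theta^3.\tag{7}$$

Let $\Omega$ be the event that the following four conditions hold:

- (a) $c_k\ge\tau$ for all $k\in J$, and $c_J\cdot\tilde y_J\le\theta^{-2}$;
- (b) $\|\tilde y_H\|_1\le\theta$;
- (c) $\tilde q$ is live;
- (d) $|R_q(c)-G(q)|\le7\theta$ for every live $q\in Q_J$.

Conditions (a) and (b) fail with probability $O(\theta^2)$ by Markov's inequality. When they hold, $\tilde q\in Q_J$ and $\tilde y_{-J}\in Z(\tilde q,H)$. Condition (d) fails with probability at most $\theta^2$, by Lemma B.1 and a union bound.

For (c), let $E_q$ be the event that (a) and (b) hold and $\tilde q=q$. Suppose that $\Pr(E_q)\ge\theta^2/N$. The point $\langle\tilde y_{-J}\mid E_q\rangle$ lies in $Z(q,H)$, and by (1) its $\ell_1$-norm is at most

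$$\Pr(E_q)^{-\rho}\sum_k(\mathbb Ey_k^{1/\rho})^\rho\le(N/\theta^2)^\rho M^{\rho-1}\,\mathbb E[c\cdot y]\le A.$$

So $q$ is live. The remaining events $E_q$ have total probability at most $\theta^2$. Hence $\Pr(\Omega)=1-O(\theta^2)$.

*Step 3: assign one quota to each $c_J$.* Call $c_J$ *ordinary* if $\Pr(\Omega\mid c_J)\ge1-\theta$ and $c_J\cdot h(c_J)\le1/\theta$. By Markov's inequality this has probability $1-O(\theta)$. For ordinary $c_J$, set

$$q(c_J)=\Big\lceil\frac{h(c_J)}{1-\theta}\Big\rceil+\frac\theta j\mathbf 1.$$

An ordinary $c_J$ has all coordinates at least $\tau$, so $q(c_J)\in Q_J$. Moreover,

$$c_J\cdot(q(c_J)-h(c_J))\le\Delta:=2\theta\,(1+c_J\cdot h(c_J)),\qquad\mathbb E\Delta\le4\theta.\tag{8}$$

We also have $q(c_J)\ge\mathbb E[\tilde q\mid c_J,\Omega]$, which is a convex combination of live quotas. So $q(c_J)$ is live. Convexity and monotonicity of $G$, followed by (d), give

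$$G(q(c_J))\le\mathbb E[G(\tilde q)\mid c_J,\Omega]\le\frac{\mathbb E[c_{-J}\cdot\tilde y_{-J}\mid c_J]}{1-\theta}+7\theta.$$

For each live $q\in Q_J$, let $P_0(q)$ be $\pi(q)+G(q)$ rounded down to a multiple of $\theta$. The last display and (6)–(8) imply

$$\mathbb E[P_0(q(c_J));\ c_J\text{ ordinary}]\le\mathbb Eu+\mathbb E[c\cdot y]+O(\theta)=V+O(\theta).\tag{9}$$

*Step 4: choose the fallback.* By (2) and (5), $\|y^0\|_1\le1/\sigma\le\theta^{-2}\le A$ and $\|y^0_H\|_1\le\theta$. Hence $q^0=\lceil y^0_J\rceil$ is a live member of $Q_J$, and $y^0_{-J}\in Z(q^0,H)$.

Let $w$ solve the average-margin problem for $q^0$, and put $f=(q^0,w)$ and $B=\|f\|_1$. Optimality of $w$ and (2) give

$$\mathbb E[(\mathbf 1-c)\cdot f\mid c_J]\le\bar u(c_J)+\theta.$$

Taking expectations shows that $\sigma B\le1+\theta$, so $B\le2/\sigma$.

The fallback utility $(\mathbf 1-c)\cdot f$ differs from its conditional mean by $(\mathbb Ec-c)_{-J}\cdot w$. The domains in $H$ contribute at most $\theta$ to this difference. The other domains have $w_k\le\lambda/\sigma$, so their contribution has variance at most $\lambda B/\sigma=O(\theta^3)$. By Chebyshev's inequality, with probability $1-O(\theta)$,

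$$(\mathbf 1-c)\cdot f\le\bar u(c_J)+3\theta.\tag{10}$$

*Step 5: bound the payment.* Offer the fallback, with base price $B$, and every live $q\in Q_J$ with $P_0(q)\le B$. Raise each base price $P_0$ to $P_0+\sqrt\theta(B-P_0)$. This is a recorded contract, and it never pays more than $B$.

Consider a type for which $c_J$ is ordinary and both (d) and (10) hold. Such types have probability $1-O(\theta)$. At base prices, (6), (d) and (10) show that no option gives this type utility above $\bar u(c_J)+7\theta$. By (6), (8) and (d), the quota $q(c_J)$ gives utility at least $\bar u(c_J)-\Delta-8\theta$.

Suppose that $q(c_J)$ is offered, and that at the raised prices the union chooses an option with base price $P'$. Comparing this option with $q(c_J)$ gives

$$\sqrt\theta\,\big(P'-P_0(q(c_J))\big)\le15\theta+\Delta.$$

If $q(c_J)$ is not offered, the same inequality holds because $P'\le B<P_0(q(c_J))$. In both cases the payment is at most

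$$P_0(q(c_J))+\frac{15\theta+\Delta}{\sqrt\theta}+\sqrt\theta B.$$

The remaining types contribute $O(\theta B)$. Taking expectations and using (8) and (9) proves the lemma. ∎

#### B.2.4 Proof of Theorem 2.1

Take a mechanism with $V\le\min\{1,C_3+\theta\}$. One exists because the best fixed basket costs $1$.

The sets $H$ from the $\lceil\theta^{-3}\rceil$ rounds are disjoint. By (2), the summands in (5) total at most $1$ over all domains, so some round satisfies (5). By Lemma B.3, that round records a contract with expected payment at most $C_3+O(\sqrt\theta)$. Since $C_3\ge\sigma$, a suitable $\theta=\Theta(\epsilon^2)$ gives the factor $1+\epsilon$.

In a round starting from $J$, both $N$ and $A$ are at most $\exp((j/\theta)^{O(1)})$. Lemmas B.1 and B.2 then give $|H|\le\exp\exp((j/\theta)^{O(1)})$. There are $O(\epsilon^{-6})$ rounds, which gives the stated bound on the numbers of named domains and quotas. ∎

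#### B.2.5 Proof of Proposition 2.1

Liveness is tested by minimizing $\|v\|_1$ over $Z(q,H)$. In Step 1, estimate every weight to within $\lambda/4$. Add a domain if one of its estimates exceeds $3\lambda/4$, and stop if there is no such domain.

If the estimates are accurate, each added domain has weight above $\lambda/2$, so Lemma B.2 applies. At termination all remaining weights are at most $\lambda$, so Lemma B.3 applies. We abort if the step bound of Lemma B.2 is exceeded.

The numbers of steps, quotas and recorded contracts are bounded independently of $K$. One sample and one oracle call give an observation in $[0,A]$ of every weight in a completion problem. By Hoeffding's inequality and a union bound, $\Phi\log(2K)$ fresh samples and calls make all estimates accurate with probability $0.995$.

A recorded contract pays between $0$ and $2/\sigma$, and the union's best response takes at most $N$ oracle calls. So a number of samples independent of $K$ estimates all expected payments to within $\theta$, with probability $0.995$. Choosing the lowest estimate loses at most $2\theta$. Each sample or call needs $O(K)$ further operations. ∎

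### B.3 Omitted Proof in Section 2.3

#### B.3.1 Proof of Theorem 2.2

We use the original units, with $s=1/(\rho-1)>\alpha$. Set $d_k=1$, $\gamma_{ik}=1$, $\mu_{kk}=0$ and $\mu_{ik}=1$ for $i\ne k$. The demand constraint is then $\sum_kx_k\ge1$.

For a set $I$ of domains, put $\Gamma(I)=\sum_{k\in I}c_k^{-s}$. By Hölder's inequality, the least cost of producing a total amount $z$ within $I$ is $z^\rho\Gamma(I)^{-1/s}$.

*The market.* Let $\omega=(1-e^{-2^{-\alpha}})/32$, and let $D$ be a large constant chosen below. There are $K=2n+1$ domains.

- One *reserve* domain has density proportional to $t^{\alpha-1}$ on $[D,D+\omega]$.
- There are $n$ *volatile* domains, with $\Pr(c_k\le t)=t^\alpha/n$ on $[0,n^{1/\alpha}]$.
- There are $n$ *steady* domains, with $c_k=(n\nu)^{1/s}t_k$. Here $t_k$ has density proportional to $t^{\alpha-1}$ on $[a,1]$, and $\nu=\mathbb Et_k^{-s}$. Since $s>\alpha$, we can fix $a>0$ so small that $\nu\ge D^s$.

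Assumption 2.1 holds with $\sigma$ independent of $n$. By the law of large numbers, $\Gamma(\text{steady})\to1$ in probability. Also $\sum_kb_k^{-s}\le2D^{-s}+n^{1-s/\alpha}$, so $\Psi(b)\ge3^{-1/s}D$ for large $n$.

*A good mechanism.* Offer three ways to meet demand: one unit of the reserve for $D+\omega$, steady domains only for $1+2\omega$, or volatile domains only for $3/4$.

The first option gives utility at most $\omega$. With probability tending to one, the second gives utility in $(\omega,3\omega)$. With probability tending to $32\omega$, some volatile cost is at most $1/2$, and then the third gives utility at least $1/4>3\omega$. Thus

$$\limsup_{n\to\infty}C_3\le1+2\omega-32\omega/4=1-6\omega.\tag{11}$$

*The constants.* Define $\beta>0$ by $(1-\omega)^{-s}=1+2\beta$, and choose $t_0$ with $\alpha t_0^{\alpha-s}/(s-\alpha)\le\beta/4$. All volatile costs exceed $t_0$ with probability tending to $e^{-t_0^\alpha}$. Conditional on this, $\Gamma(\text{volatile})$ has mean at most $\beta/2$ for large $n$. By Markov's inequality, for large $n$,

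$$\Pr\big(\Gamma(\text{steady})+\Gamma(\text{volatile})\le(1-\omega)^{-s}\big)\ge1/L,\qquad L=3e^{t_0^\alpha}.\tag{12}$$

The constant $L$ does not depend on $D$. Define $z_0\in(0,1)$ by $(1-z_0)^\rho=1-\omega$, and put $\eta=(z_0^\rho/L)^s$. Now fix $D$ with $3^{-1/s}D>L$ and $D^{-s}\le\eta/2$.

*The named domains are usually expensive.* Consider a contract naming a set $S$ of at most $\kappa n$ domains, where $\kappa<1$. Add the reserve to $S$, which does not change the contract.

With probability at least $1-\kappa$, no named volatile cost is below $1$. The named steady domains, and the named volatile domains with cost at least $1$, contribute at most $\kappa+\kappa\alpha/(s-\alpha)$ to $\Gamma(S)$ in expectation. For a sufficiently small constant $\kappa$, Markov's inequality therefore gives $\Pr(\Gamma(S)\le\eta)\ge1-\omega$.

*The payment.* Fix $c_S$ with $\Gamma(S)\le\eta$, and put $R=\Gamma([K]\setminus S)^{-1/s}$. By independence and (12), the event $R\ge1-\omega$ has conditional probability at least $1/L$.

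A type paid less than $L$ must be using the tariff, because the fallback pays at least $\Psi(b)>L$. By IR its production cost is below $L$. So its named output $z=\sum_{k\in S}x_k$ satisfies $z^\rho\eta^{-1/s}\le L$, that is, $z\le z_0$.

If all types with this $c_S$ and $R\ge1-\omega$ are paid at least $L$, the conditional expected payment is at least $1$.

Otherwise, some such type, with $R=R'\ge1-\omega$, is paid less than $L$. Let $x'_S$ be its named delivery and $z'\le z_0$ its named output. Its IR constraint gives

$$P(x'_S)-\sum_{k\in S}c_k(x'_k)^\rho\ge(1-z')^\rho R'.$$

Every type with the same $c_S$ can deliver $x'_S$ and complete it at cost $(1-z')^\rho R$. Together with IR, this shows that its utility is at least $(1-\omega)\max\{R'-R,0\}$. If it is paid less than $L$, its production cost is at least $(1-z_0)^\rho R=(1-\omega)R$. Its payment is the sum of its utility and its production cost, and hence is at least $(1-\omega)R'\ge(1-\omega)^2$. Types paid at least $L$ are also paid at least $(1-\omega)^2$.

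In both cases the conditional expected payment is at least $(1-\omega)^2$. The contract therefore costs at least $(1-\omega)^3\ge1-3\omega$. By (11), $C_3\le1-5\omega$ for large $n$. Taking $\epsilon_0=\min\{2\omega,\kappa/3\}$ completes the proof. ∎

## Appendix C. Omitted Details in Section 3

### C.1 Proof of Theorem 3.1

Inequality (2) needs neither assumption. It shows that every mechanism's expected payment is at least its expected production cost plus $\Psi(b-\mathbb Ec)$. This gives $C_3\ge\underline C$.

For part 1, use the units of Section 2.2 and take $\lambda=\min\{\theta^3,\lambda_0(1,\theta,\theta)\}$. Lemma B.1 with $J=H=\emptyset$ shows that the efficient production cost is within $7\theta$ of its mean with probability at least $1-\theta$.

Let $f$ be the fallback and $u_0=(\mathbf 1-\mathbb Ec)\cdot f\le1$ its mean utility. Then $\|f\|_1\le1/\sigma$, and diffuseness gives $\|f\|_\infty\le\lambda/\sigma$. By Chebyshev's inequality, the fallback gives utility at most $u_0+\theta$ with probability at least $1-\theta/\sigma^2$.

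When both events hold, the flat fee gives utility at least $u_0+2\theta$, so the union takes it. The expected payment is therefore at most $\underline C+O(\theta)$. Since $\underline C\ge\sigma$, a small $\theta$ proves part 1.

For part 2, (2) bounds the excess production cost by

$$(1+\epsilon)C_3-\underline C\le\epsilon C_3+\epsilon\underline C\le2\epsilon C_3.\qquad∎$$

### C.2 Proof of Corollary 3.1

For uniform costs, $vc_k=2c_k-a_k$. If all $a_k=0$, homogeneity of $\Psi$ gives $C_1=2\mathbb E\Psi(c)$ and $\Psi(b-\mathbb Ec)=C_5/2$. So $\underline C=(C_1+C_5)/2$, and part 1 follows from Theorem 3.1.

For arbitrary intervals, $vc\le2c$ gives $C_1\le2\mathbb E\Psi(c)\le2C_3$.

For tightness, take all $\rho_k=3$ and the demand constraint $\sum_kx_k\ge1$ from B.3. Then $\Psi(v)=(\sum_kv_k^{-1/2})^{-2}$. Let $n$ costs be uniform on $[0,1]$ and another $n$ be uniform on $[D,D+1/D]$. For fixed $D$, Assumptions 2.1 and 2.2 hold uniformly in $n$, and the market is $1/n$-diffuse by symmetry. Hence $C_3/\underline C\to1$ as $n\to\infty$.

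The law of large numbers and bounded convergence give

$$n^2\,\mathbb E\Psi(c)\to\big(2+O(D^{-1/2})\big)^{-2},\qquad n^2C_1\to\big(\sqrt2+O(D^{-1/2})\big)^{-2},$$

with absolute implied constants. Using only the second group of domains shows that $n^2\Psi(b-\mathbb Ec)\le1/(2D)$. Letting $n\to\infty$ and then $D\to\infty$ yields $C_3/C_1\to1/2$.

In these markets $\mathcal M_1$ allocates $x_k=vc_k^{-1/2}/\sum_ivc_i^{-1/2}$. This decreases in $c_k$ and increases in every other cost, so $\mathcal M_1$ is valid, as stated in Section 3.2. ∎
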